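# A Cholesky–Halley Method with Superlinear Convergence at Degenerate Convex Minimizers of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton and Chebyshev–Halley methods lose their fast local convergence when the Hessian is singular at the solution. Known remedies restrict the singularity or use derivatives whose order grows with the degeneracy. We show that three derivatives suffice for every smooth convex function whose minimizer has finite type, in particular for every real-analytic convex function with bounded sublevel sets. Our iteration is in closed form, has no memory, makes no rank decisions, and has a cost comparable to that of a dense Newton step. In exact arithmetic, it converges Q-superlinearly from all but a vanishing fraction of the points of a shrinking sublevel set. It attains every Q-order $1+\alpha$ with $0<\alpha<\alpha^*$, where $\alpha^*$ is determined by the vanishing orders of the function. A randomized version converges almost surely from any starting point, with R-order greater than one. Finally, we prove three worst-case limits on one step of any memoryless one-point method. Two derivatives are not enough. With three derivatives, exceptional points cannot be avoided, and $\alpha^*$ cannot in general be improved by more than a factor of six.

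**Keywords:** Chebyshev–Halley method; singular Hessian; finite type; Cholesky factorization; closed-form step; superlinear convergence

**MSC:** 90C25; 65K05; 49M15; 65H10

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and convex, and its Hessian at the minimizer $x^*$ may be singular.

Third-order methods are attractive when their steps require only linear algebra. Xiao, Zhang and Gao [1] obtained such a method by combining the Chebyshev correction with gradient regularization. They name singular Hessians among the reasons for using higher derivatives, but their local theorem assumes strong convexity. This restriction matters: on $f(x)=x^4$, their step satisfies $|x_{k+1}|\ge\frac59|x_k|$ for every nonnegative regularization parameter. Third derivatives do not improve the global exponents either. When the third derivative is Lipschitz, a regularized Newton method already has the rate $O(k^{-3})$ [2], and Hessians also suffice for the accelerated rates [3,4]. This leaves the question of whether a closed-form third-order step can overcome degeneracy.

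Newton's method at singular solutions has a long history. Under regularity conditions on the singularity, it converges linearly from a starlike domain [5,6]. Without them, it can behave erratically [7]. Superlinear convergence has been restored for particular singularities. Kelley and Suresh [8] used extrapolation, Feng et al. [9] used tensor models for a one-dimensional null space, and Karapetyants et al. [10] recently treated polynomial systems of corank one. Regularized Newton methods are superlinear under suitable error bounds [11,12], but these conditions already exclude $x^4$.

A second line of work handles deeper singularities by differentiating further. Deflation [13,14] recovers quadratic convergence at zeros of finite multiplicity. It enlarges the system, requires numerical rank decisions, and takes one more derivative at each stage. Doikov and Nesterov [15] proved that a tensor method of order $p$ is superlinear under uniform convexity of degree less than $p+1$. If $f-f(x^*)$ vanishes to order $m$ along some line, this requires $p\ge m$, and each step minimizes a polynomial model of that order.

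We propose a single third-order iteration that covers every corank and every combination of finite vanishing orders. It factors $\nabla^2f=R^TR$ and differentiates the vector $R^{-T}\nabla f$. From this derivative, it estimates both the minimizer and the rates at which the sublevel sets shrink in different directions. For smooth convex functions with a minimizer of finite type, we prove the following.

- The iteration is superlinear from a set of starting points whose relative volume in the sublevel sets tends to one. No knowledge of the singularity is needed (Theorem 2).
- With a randomized start, it converges globally and almost surely, and accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ steps as $\epsilon\to0$. The constants depend on $f$ and on the run (Theorem 3).
- Among memoryless one-point methods, the corresponding one-step guarantee requires the third derivative and an exceptional set. On a sequence of singularities of increasing depth, its exponent is optimal up to a factor of six (Theorem 4).

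We know of no earlier one-point method with a fixed number of derivatives that is superlinear on this whole class.

Several ingredients are classical. In one variable, Halley's method is Newton's method for $f'/\sqrt{f''}$ [16], and our undamped step is Schröder's method for multiple roots [17]. Shortening an extrapolation to remain in a good region is an idea used in [8]. The normal form in Lemma 2 is due to Schulz [18]. The new ingredients are the use of the Cholesky factor to recover that normal form without finding its coordinates, and Theorem 1, which shows that convexity makes the resulting linear system nonsingular almost everywhere.

Section 2 gives the assumptions and the algorithm. Section 3 proves local and global convergence. Section 4 contains an example and the lower bounds, and Section 5 concludes.

## 2. Cholesky–Halley Method

At a point $x$, write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$. Thus $T[a]$ is a symmetric matrix and $T[a,b]$ is a vector. For a square matrix $W$ and $t>0$, put $t^W=\exp(W\log t)$. For a symmetric matrix $M$, let $\operatorname{up}(M)$ be the unique upper triangular matrix with $\operatorname{up}(M)+\operatorname{up}(M)^T=M$. All computations are exact.

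**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and $C^\infty$, and it attains its minimum $f^*$ at $x^*$.

**Assumption 2 (finite type).** For every $h\ne0$, the function $s\mapsto f(x^*+sh)-f^*$ has a zero of finite order at $s=0$. We denote this order by $\operatorname{ord}(h)$.

Under these assumptions the minimizer is unique, so the sets

$$\mathcal L(\tau)=\{x: f(x)-f^*\le\tau\}$$

are bounded. Conversely, a real-analytic convex function with bounded sublevel sets satisfies both assumptions, because a zero of infinite order would make it constant on a line.

Lemma 2 will show that $\operatorname{ord}$ takes at most $n$ values, which we call the *orders* of $f$. Let $m_-$ be the smallest, $m_+$ the largest, and $\ell$ their least common multiple. Define

$$\alpha^*=m_-/\ell. \tag{2}$$

For example, $\alpha^*=1$ if there is only one order, and $\alpha^*=\frac12$ if the orders are $2$ and $4$.

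Suppose that $H\succ0$. Let $H=R^TR$, where $R$ is upper triangular with positive diagonal, and define

$$u=R^{-T}g,\qquad \nu=\|u\|^2=g^TH^{-1}g. \tag{3}$$

We first compute the Jacobian $J$ of $x\mapsto u(x)$. Differentiation in a direction $h$ gives

$$\dot RR^{-1}=\operatorname{up}(R^{-T}T[h]R^{-1}),\qquad Jh=Rh-(\dot RR^{-1})^Tu.$$

Put $q_i=R^{-1}e_i$, $s_0=0$ and $s_i=s_{i-1}+u_iq_i$. The $i$th row of $J$ is then the transpose of

$$\nabla u_i=Hq_i-\tfrac12T[q_i,s_{i-1}+s_i]. \tag{4}$$

The method uses a vector $v$ and an upper triangular matrix $W$, defined by

$$Jv=\tfrac12u,\qquad HW+W^TH=H-T[v]. \tag{5}$$

The second equation prescribes the symmetric part of the triangular matrix $RWR^{-1}$. It therefore has exactly one upper triangular solution:

$$W=\tfrac12I-R^{-1}\operatorname{up}(R^{-T}T[v]R^{-1})R. \tag{6}$$

---

**Algorithm 1** Cholesky–Halley method.

**Require:** a point $x_0$ and a damping function $\theta:(0,\infty)\to(0,\frac12]$.

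For $k=0,1,\dots$, as long as $\nabla f(x_k)\ne0$:

1. Factor the Hessian at $x_k$, and compute $u$ and $\nu_k$ by (3).
2. Compute $v_k$ and $W_k$ by (4)–(6).
3. Set $t_k=\theta(\nu_k)$ and

$$x_{k+1}=x_k-(I-t_k^{W_k})W_k^{-1}v_k. \tag{7}$$

---

A step is *defined* if $H\succ0$ and both $J$ and $W$ are nonsingular. We consider the damping functions

$$\theta_\alpha(\nu)=\min\{\tfrac12,\nu^\alpha\}\quad(\alpha>0),\qquad \theta_0(\nu)=\min\{\tfrac12,\nu^{1/\log\log(e^e+1/\nu)}\}.$$

The second has no parameter.

The full tensor $T$ is never formed. By automatic differentiation, each vector in (4) and each column of $H$ or $T[v]$ costs a constant multiple of one evaluation of $f$ [19]. A step thus costs the equivalent of $O(n)$ evaluations, together with $O(n^3)$ arithmetic operations and one triangular matrix exponential.

The following invariance is the reason for using the Cholesky factor.

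**Lemma 1.** Let $\tilde f(y)=(f(b+My)-c)/\tau$, where $\tau>0$ and $M$ is upper triangular with positive diagonal. At corresponding points,

$$\tilde u=\tau^{-1/2}u,\qquad \tilde J=\tau^{-1/2}JM,\qquad \tilde v=M^{-1}v,\qquad \tilde W=M^{-1}WM.$$

In particular, for a given $t_k$, step (7) commutes with this change of variables.

**Proof.** Uniqueness of the Cholesky factor gives $\tilde R=\tau^{-1/2}RM$. The first three identities follow. The matrix $M^{-1}WM$ is upper triangular and solves the transformed second equation in (5), which proves the fourth. $\square$

**Corollary 1.** Let $\Lambda$ be a positive diagonal matrix, and let $P$ be a polynomial with $P(t^\Lambda y)=tP(y)$ for all $t>0$. Apply the method to $P$ at a point $y$ where $H\succ0$ and $J$ is nonsingular. Then $v=\Lambda y$ and $W=\Lambda$, so step (7) maps $y$ to $t_k^\Lambda y$.

**Proof.** Lemma 1 gives $u(t^\Lambda y)=t^{1/2}u(y)$. We also have $H(t^\Lambda y)=t\,t^{-\Lambda}H(y)t^{-\Lambda}$. Differentiating at $t=1$, we obtain $J\Lambda y=u/2$ and $T[\Lambda y]=H-\Lambda H-H\Lambda$. These are the equations (5). $\square$

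Thus $x-W^{-1}v$ is an estimate of the minimizer. Step (7) stops short of this estimate so that the next iterate has nearly the same relative position in a much smaller sublevel set.

## 3. Convergence Analysis

We first show that, after rescaling, $f$ is close to a polynomial of the kind in Corollary 1. This is the normal form of Schulz [18]. We include a proof because we need the change of variables to be triangular.

**Lemma 2.** Suppose that Assumptions 1–2 hold. There is a unit upper triangular matrix $A$ such that the numbers $m_i=\operatorname{ord}(Ae_i)$ include all the orders of $f$, and the following holds. Put

$$\Lambda=\operatorname{diag}(1/m_1,\dots,1/m_n),\qquad F_\tau(y)=\frac{f(x^*+A\tau^\Lambda y)-f^*}{\tau}.$$

There is a convex polynomial $P$, positive away from the origin, such that $P(t^\Lambda y)=tP(y)$ and, on every compact set as $\tau\to0$,

$$\|F_\tau-P\|_{C^3}=O(\tau^{1/\ell}),\qquad 0\le F_\tau(y)\le C\sum_i|y_i|^{m_i}. \tag{8}$$

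Moreover, if $0<b<b'$, then for all small $\tau$,

$$\{F_\tau\le b\}\subset\{P\le b'\}. \tag{9}$$

**Proof.** Take $x^*=0$ and $f^*=0$. Since

$$0\le f(s(h+h'))\le\tfrac12f(2sh)+\tfrac12f(2sh'),$$

each set $V_\mu=\{0\}\cup\{h:\operatorname{ord}(h)\ge\mu\}$ is a linear subspace. These subspaces are nested, so $\operatorname{ord}$ takes at most $n$ values.

Choose $a_i\in e_i+\operatorname{span}(e_1,\dots,e_{i-1})$ of the largest possible order $m_i$, and let $A=(a_1,\dots,a_n)$. We claim that

$$\operatorname{ord}(Ay)=\min\{m_i:y_i\ne0\}\qquad(y\ne0). \tag{10}$$

Let $\mu$ be this minimum. Clearly $Ay\in V_\mu$. If $Ay\in V_{\mu+1}$, then also $h=\sum_{m_i=\mu}y_ia_i\in V_{\mu+1}$. Let $j$ be the largest index with a nonzero coefficient in this sum. Then $h/y_j$ contradicts the choice of $a_j$. This proves (10).

Convexity gives

$$F_\tau(y)\le\frac1{n\tau}\sum_if(n\tau^{1/m_i}y_ia_i),$$

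which implies the second bound in (8). Taylor expansion of $f(A\,\cdot)$ through degree $m_+$ gives

$$F_\tau(y)=\sum_{|\beta|\le m_+}c_\beta\tau^{w(\beta)-1}y^\beta+O(\tau^{1/m_+}),\qquad w(\beta)=\sum_i\frac{\beta_i}{m_i},$$

in $C^3$ on compact sets. Since $F_\tau$ stays bounded, $c_\beta=0$ whenever $w(\beta)<1$. Let $P$ be the sum of the terms with $w(\beta)=1$. All weights $w(\beta)$ are multiples of $1/\ell$, so the first bound in (8) follows. As a limit of the $F_\tau$, the polynomial $P$ is convex and nonnegative.

If $P(y)=0$, then $P$ vanishes on the segment $[0,y]$, and hence on the line through it. The convex set $\{P=0\}$ is therefore a subspace. It is invariant under $t^\Lambda$. If it were nonzero, it would contain an eigenvector $y$ of $\Lambda$, with eigenvalue $1/\mu$, say. But (10) gives $P(y)=\lim_{\tau\to0}\tau^{-1}f(\tau^{1/\mu}Ay)\ne0$. Thus $P$ vanishes only at the origin, and its sublevel sets are compact.

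Finally, $F_\tau>b$ on $\{P=b'\}$ for small $\tau$. The set $\{F_\tau\le b\}$ is convex and contains the origin, which proves (9). $\square$

By Lemma 1, the method behaves as though it knew $A$. The main difficulty is that $J$ might be singular everywhere for the polynomial $P$. To exclude this, we use two known facts about convex polynomials. The first is a special case of a result of Slot et al. [20], and the second follows from Lemma 5 of Ahmadi et al. [21].

**Lemma 3.** Let $P$ be a coercive convex polynomial. Then $\det\nabla^2P\not\equiv0$. Moreover, there is $c>0$ such that, wherever $\nabla^2P(y)\succ0$,

$$\nu(y)\ge c\,(P(y)-\min P). \tag{11}$$

**Proof.** For small $p$, the function $P(y)-p^Ty$ attains its minimum. Hence the range of $\nabla P$ contains a ball, and Sard's theorem gives a point with nonsingular Hessian.

The polynomial $\varphi(s)=h^T\nabla^2P(y+sh)h$ is nonnegative and has bounded degree. By equivalence of norms, $\int_0^1(1-s)\varphi(s)\,ds\ge c_0\varphi(0)$, where $c_0>0$ depends only on the degree. Thus $P(y+h)\ge P(y)+g^Th+c_0h^THh$. Minimizing over $h$ gives (11) with $c=4c_0$. $\square$

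The next theorem is the reason that no regularity condition on the singularity is needed.

**Theorem 1.** Let $P$ be a coercive convex polynomial on $\mathbb R^n$. Outside the zero set of a nonzero polynomial, $\nabla^2P$ is positive definite and the Jacobian $J$ of $u=R^{-T}\nabla P$ is nonsingular.

**Proof.** By Lemma 3, the open set $U=\{\nabla^2P\succ0\}$ is the complement of the zero set of a nonzero polynomial. Put $r_i=u_i^2$. A leading block of $R$ is the Cholesky factor of the corresponding block of $H$. Therefore

$$r_1+\dots+r_i=g_{1:i}^T(H_{1:i,1:i})^{-1}g_{1:i}. \tag{12}$$

So $r=(r_1,\dots,r_n)$ is a rational map, and $\det Dr=2^nu_1\cdots u_n\det J$ on $U$. It suffices to prove that $\det Dr\not\equiv0$. We use induction on $n$. For $n=1$, inequality (11) shows that $r_1$ is not constant.

Let $n\ge2$ and write $r'=(r_1,\dots,r_{n-1})$. We first show that there is an open ball $O\subset\mathbb R^{n-1}$ with the following property:

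$$\text{for each }a\in O\text{ there are }y^j\in U\text{ with }\|y^j\|\to\infty\text{ and }r'(y^j)\to a. \tag{13}$$

For $j=1,2,\dots$, consider the slice $P_j(z)=P(z,j)$, where $z\in\mathbb R^{n-1}$. The set $K_j=\{P_j\le\min P_j+1\}$ is a convex body. Let $B$ be the closed unit ball. John's ellipsoid theorem gives

$$b_j+M_jB\subset K_j\subset b_j+nM_jB.$$

By Cholesky factorization of the matrix defining the ellipsoid, we may take $M_j$ upper triangular with positive diagonal. Set

$$\tilde P_j(z)=P_j(b_j+M_jz)-\min P_j.$$

These polynomials have bounded degree and take values in $[0,1]$ on $B$. Along a subsequence, their coefficients therefore converge to those of a convex polynomial $P_\infty$. Each $\tilde P_j$ vanishes somewhere in $nB$ and is at least $1$ outside $nB$. The same holds for $P_\infty$, so $P_\infty$ is coercive.

By the induction hypothesis, there is a point at which $\nabla^2P_\infty\succ0$ and the map $r$ of $P_\infty$ has nonsingular Jacobian. Near this point, the maps $r$ of $\tilde P_j$ converge to that of $P_\infty$ in $C^1$. By the inverse function theorem, their images contain a common open ball $O$ for all large $j$ in the subsequence.

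Fix $a\in O$. By Lemma 1 and (12), each of these slices contains a point $(z^j,j)$ at which the leading $(n-1)\times(n-1)$ block of $\nabla^2P$ is positive definite and $r'=a$. The map $r'$ is continuous near that point, and $U$ is dense. Small perturbations now give the points $y^j$ in (13).

Suppose that $\det Dr\equiv0$. By the Jacobian criterion, the rational functions $r_1,\dots,r_n$ are algebraically dependent. Thus

$$\sum_{i=0}^dQ_i(r')\,r_n^i=0\quad\text{on }U$$

for some real polynomials $Q_i$ with $Q_d\ne0$. Along a sequence from (13), inequality (11) gives $r_1+\dots+r_n\to\infty$, while $r'$ stays bounded. Hence $r_n\to\infty$. Dividing the relation by $r_n^d$ and taking the limit gives $Q_d(a)=0$. This holds for every $a\in O$, contradicting $Q_d\ne0$. $\square$

From now on, $P$ is the polynomial of Lemma 2. Let $\Omega$ be the set of points $y$ at which $\nabla^2P\succ0$, the matrix $J$ of $P$ is nonsingular, and no coordinate of $y$ vanishes. By Theorem 1, $\Omega$ is open and its complement has measure zero.

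**Lemma 4.** Suppose that Assumptions 1–2 hold. Let $K\subset\Omega$ be compact and let $0<\alpha<\alpha^*$. There is $\bar\tau>0$ with the following property. Start at $x_0=x^*+A\tau_0^\Lambda y_0$, where $y_0\in K$ and $0<\tau_0\le\bar\tau$, and use any damping factors with $\theta_\alpha(\nu_k)\le t_k\le\frac12$. Then every step is defined, and

$$f(x_{k+1})\le f(x_k),\qquad \nu_{k+1}\le\tfrac32t_k\nu_k. \tag{14}$$

If $\tau_{k+1}=t_k\tau_k$, there are positive constants $c_1,c_2,c_3$, depending on the run, such that

$$f(x_k)-f^*\sim c_1\tau_k,\qquad \nu_k\sim c_2\tau_k,\qquad \|x_k-x^*\|\sim c_3\tau_k^{1/m_+}. \tag{15}$$

Moreover, $(W_k)_{ii}\to1/m_i$.

**Proof.** Choose $\rho>0$ so that the closed $\rho$-neighborhood $K'$ of $K$ lies in $\Omega$. The constants $C$ below depend only on $f$, $K'$ and $\alpha$.

We first estimate one step for $F_\tau$ at a point $y\in K'$. The quantities $\nu$, $v$ and $W$ are smooth functions of $(g,H,T)$ on the open set where $H\succ0$ and $\det J\ne0$. By (8) and Corollary 1, the step is defined for small $\tau$, and

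$$|\nu_{F_\tau}(y)-\nu_P(y)|+\|v-\Lambda y\|+\|W-\Lambda\|\le C\tau^{1/\ell}. \tag{16}$$

We may assume that $\|W-\Lambda\|\le1/(2m_+)$. The symmetric part of $W$ is then at least $I/(2m_+)$, so $\|e^{-sW}\|\le e^{-s/(2m_+)}$ for $s\ge0$. The identity

$$e^{-sW}-e^{-s\Lambda}=\int_0^se^{-(s-\sigma)W}(\Lambda-W)e^{-\sigma\Lambda}\,d\sigma$$

gives $\|t^W-t^\Lambda\|\le m_+\|W-\Lambda\|$ for all $0<t\le1$. Consequently the new point $y_+$ satisfies, uniformly in $t$,

$$\|y_+-t^\Lambda y\|\le C\tau^{1/\ell}. \tag{17}$$

Now put $y_k=\tau_k^{-\Lambda}A^{-1}(x_k-x^*)$, and suppose that $y_k\in K'$. By Lemma 1,

$$f(x_k)-f^*=\tau_kF_{\tau_k}(y_k),\qquad \nu_k=\tau_k\nu_{F_{\tau_k}}(y_k). \tag{18}$$

Both $P$ and $\nu_P$ are positive and continuous on $K'$. Hence $\tau_k/C\le\nu_k\le C\tau_k$, and $t_k\ge\nu_k^\alpha$ if $\bar\tau$ is small. Multiplying (17) by $t_k^{-\Lambda}$, we obtain

$$\|y_{k+1}-y_k\|\le C\tau_k^{1/\ell}t_k^{-1/m_-}\le C\tau_k^\delta,\qquad \delta=\frac{\alpha^*-\alpha}{m_-}>0. \tag{19}$$

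Since $\tau_k\le2^{-k}\bar\tau$, these bounds sum to less than $\rho$ for small $\bar\tau$. By induction, all $y_k$ lie in $K'$, and they converge to some $y_\infty\in K'$.

By (8), (16), (19) and uniform continuity, the ratios of consecutive values of $F_{\tau_k}(y_k)$ and of $\nu_{F_{\tau_k}}(y_k)$ are at most $\frac32$ for small $\bar\tau$. With (18), this proves (14).

The first two relations in (15) follow from (18). For the third, note that $\tau_k^{-1/m_+}\tau_k^\Lambda y_k$ converges to the projection of $y_\infty$ onto the coordinates with $m_i=m_+$. This projection is nonzero by the definition of $\Omega$. Finally, conjugation by an upper triangular matrix preserves the diagonal of $W$, so (16) gives $(W_k)_{ii}\to1/m_i$. $\square$

We can now prove the main local result.

**Theorem 2.** Suppose that Assumptions 1–2 hold. Run Algorithm 1 with $\theta_0$, or with $\theta_\alpha$ for some $0<\alpha<\alpha^*$. For all $x_0\in\mathcal L(\tau)$ outside a set whose relative volume tends to zero as $\tau\to0$, every step is defined, $x_k\to x^*$, and $(W_k)_{ii}\to1/m_i$. Moreover:

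(i) With $\theta_\alpha$, the convergence has Q-order $1+\alpha$. More precisely, both ratios

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^{1+\alpha}},\qquad \frac{f(x_{k+1})-f^*}{(f(x_k)-f^*)^{1+\alpha}}$$

have finite positive limits.

(ii) With $\theta_0$, both $\|x_k-x^*\|$ and $f(x_k)-f^*$ converge Q-superlinearly. They fall below $\epsilon$ after $O((\log\log(1/\epsilon))^2)$ steps.

**Proof.** Fix $\eta>0$ and let $V=\operatorname{vol}\{P\le1\}$. Choose a compact set $K\subset\Omega\cap\{P<1\}$ of volume at least $(1-\eta)V$. By (8) and (9), for small $\tau$,

$$K\subset\{F_\tau\le1\}\subset\{P\le1+\eta\}.$$

The last set has volume $(1+\eta)^{\operatorname{tr}\Lambda}V$. Hence $x^*+A\tau^\Lambda K$ occupies at least the fraction $(1-\eta)(1+\eta)^{-\operatorname{tr}\Lambda}$ of $\mathcal L(\tau)$. Since $\eta$ is arbitrary, it suffices to treat starting points in this set. We apply Lemma 4 with $\tau_0=\tau$.

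In case (i), relation (15) gives $\tau_{k+1}=\nu_k^\alpha\tau_k\sim c_2^\alpha\tau_k^{1+\alpha}$. The two limits follow.

In case (ii), we have $\theta_0(\nu)\ge\theta_{\alpha^*/2}(\nu)$ for all small $\nu$. The value $\nu_0=O(\tau)$ is small, and (14) keeps the later values smaller. Thus Lemma 4 applies at every step. Since $t_k\to0$, relation (15) gives Q-superlinear convergence. It also gives $\nu_{k+1}\sim t_k\nu_k$. For $\zeta_k=\log\log(1/\nu_k)$, this yields

$$\zeta_{k+1}=\zeta_k+\frac{1+o(1)}{\zeta_k}.$$

Hence $\zeta_k^2\sim2k$, and (15) gives the iteration bound. $\square$

We turn to global convergence. Let $z^1,z^2,\dots$ be any fixed sequence with $f(z^j)\to f^*$, and hence $z^j\to x^*$. Gradient descent with an Armijo line search supplies such a sequence from any initial point. One can also use a globally convergent regularized Newton method.

These points might all be exceptional. We therefore move each of them to a random point of a parallelepiped that is fitted to a sublevel set.

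---

**Algorithm 2** Cholesky–Halley method with randomized start.

For $j=1,2,\dots$, perform the following *trial*. Stop altogether if a zero gradient is found.

1. Set $z=p_0=z^j$ and $\tau=\|\nabla f(z)\|$.
2. For $i=1,\dots,n$:
   - Solve for $d_i\in e_i+\operatorname{span}(e_1,\dots,e_{i-1})$ such that the first $i-1$ entries of $\nabla^2f(p_{i-1})d_i$ vanish.
   - By doubling and bisection, find a positive multiple $b_i$ of $d_i$ with $\tau\le f(z+b_i)-f(z)\le2\tau$.
   - Draw a fresh uniform $\xi\in[-1,1]^i$, and set $p_i=z+\xi_1b_1+\dots+\xi_ib_i$.
3. Run Algorithm 1 from $x_0=p_n$ with $\theta_{\alpha_j}$, where $\alpha_j=1/(j+1)$.

The trial *fails*, and the next one begins, if a linear system in line 2 is singular, a step is undefined, or (14) is violated.

---

Line 2 uses at most $n$ Hessians and $n$ line searches per trial.

**Theorem 3.** Suppose that Assumptions 1–2 hold. The probability that a trial started from $z^j$ fails tends to zero as $j\to\infty$. Almost surely, Algorithm 2 either finds $x^*$ exactly or reaches a trial $j$ that never fails. In that trial,

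$$\|x_k-x^*\|\le C\exp\big(-c(1+\alpha_j)^k\big) \tag{20}$$

for some $C,c>0$ depending on $f$ and on the run.

**Proof.** We analyze line 2 in the coordinates $y=\tau^{-\Lambda}A^{-1}(x-x^*)$, keeping the same names for points and directions. This change of variables preserves the subspaces $\operatorname{span}(e_1,\dots,e_i)$ and conjugacy with respect to the Hessian. So line 2 becomes the same procedure for $F_\tau$, with the condition $1\le F_\tau(z+b_i)-F_\tau(z)\le2$.

As $j\to\infty$, we have $\tau\to0$. By convexity,

$$F_\tau(z)=\frac{f(z^j)-f^*}{\|\nabla f(z^j)\|}\le\|z^j-x^*\|\to0.$$

By (8) and (9), it follows that $z\to0$ in the new coordinates, and that the lengths $\|b_i\|$ stay between two positive constants.

Call a random quantity *tight* in an open set if, for every $\eta>0$, there is a compact subset in which it lies with probability at least $1-\eta$ for all large $j$. This includes the requirement that the quantity be defined. Let $B_i$ be the $i\times i$ triangular matrix with columns $b_1,\dots,b_i$. We prove by induction that $B_i$ is tight in the set of invertible matrices. For $i=1$, this follows from the length bounds.

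Suppose that it holds for $i$. Given $B_i$, the vector $p_i-z$ is uniform on $B_i[-1,1]^i$. When $B_i$ ranges over a compact set of invertible matrices, these distributions have uniformly bounded densities and supports. Therefore

$$p_i-z\text{ is tight in every open subset of }\mathbb R^i\text{ with null complement.} \tag{21}$$

If $i<n$, apply (21) to the set where the restriction of $P$ to $\mathbb R^i\times\{0\}$ has positive definite Hessian. Its complement is null by Lemma 3. By (8) and $z\to0$, the matrix $\nabla^2F_\tau(p_i)$ and the inverse of its leading $i\times i$ block are bounded, except on an event of arbitrarily small probability. The direction $d_{i+1}$, normalized to have coordinate $i+1$ equal to one, is then bounded too. By the length bounds, coordinate $i+1$ of $b_{i+1}$ is bounded away from zero. This completes the induction.

Applying (21) with $i=n$ shows that $p_n$ is tight in $\Omega$. For large $j$, we have $\theta_{\alpha_j}\ge\theta_{\alpha^*/2}$. Lemma 4 now shows that the failure probability tends to zero. The trials use independent randomness, so almost surely they do not all fail.

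Consider a trial that continues forever. By (14), $\nu_{k+1}\le\frac34\nu_k$. Thus eventually $\nu_{k+1}\le\frac32\nu_k^{1+\alpha_j}$, which gives a bound of the form (20) for $\nu_k$. The iterates stay in a bounded sublevel set, so $\|\nabla f(x_k)\|^2\le C\nu_k$ and $f(x_k)-f^*\le C\nu_k^{1/2}$. Finally, (9) gives $\|x-x^*\|\le C(f(x)-f^*)^{1/m_+}$ when the gap is small. This proves (20). $\square$

## 4. An Example and Lower Bounds

The polynomial $f(x)=x_1^4+x_1^2x_2^4+x_2^8$ is convex. Its derivatives through order three vanish at the minimizer, and it has two different orders. At $x=(1,1)$,

$$g=(6,12)^T,\qquad H=\begin{pmatrix}14&8\\8&68\end{pmatrix},\qquad (T_{111},T_{112},T_{122},T_{222})=(24,8,24,360).$$

The system $Jv=u/2$ is equivalent to $62v_1+44v_2=21$ and $5366v_1+9692v_2=2553$. Its solution is $v=(\frac14,\frac18)^T$, and (5) gives $W=\operatorname{diag}(\frac14,\frac18)$.

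Table 1 compares the resulting step with three classical steps. By affine invariance, their gap ratios are the same at every point $(\tau^{1/4},\tau^{1/8})$, however close it is to the minimizer. Our ratio $t=\theta(\nu)$ tends to zero along this curve.

**Table 1.** One step from $(1,1)$, where $s=H^{-1}g$.

| Method | Displacement | New point | Gap ratio |
|---|---|---|---|
| Newton | $-s$ | $(0.649,\,0.865)$ | $0.24$ |
| Chebyshev | $-s-\frac12H^{-1}T[s,s]$ | $(0.534,\,0.806)$ | $0.13$ |
| Newton applied to $H^{-1}g$ | $-(H-T[s])^{-1}g$ | $(0.067,\,0.067)$ | $6.8\times10^{-6}$ |
| Cholesky–Halley | $-(I-t^W)W^{-1}v$ | $(t^{1/4},\,t^{1/8})$ | $t$ |

We next ask what any method of this kind can achieve. A *one-point method with $p$ derivatives* is a Borel map

$$x_+=\Psi(x,f(x),\nabla f(x),\dots,\nabla^pf(x)).$$

Let $\pi_f(\tau,\epsilon)$ be the fraction of the volume of $\mathcal L(\tau)$ on which $f(x_+)-f^*\le\epsilon$.

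The undamped step $x_+=x-W^{-1}v$, extended by $x_+=x$ where it is undefined, is such a method with $p=3$. On a compact subset of $\Omega$, estimate (16) gives $\|y_+\|\le C\tau^{1/\ell}$. Then (8) gives $f(x_+)-f^*\le C\tau^{1+\alpha^*}$. As in Theorem 2, this single map therefore satisfies

$$\lim_{\tau\to0}\pi_f(\tau,\tau^{1+\alpha})=1\quad\text{for all }\alpha<\alpha^* \tag{22}$$

for every $f$ satisfying Assumptions 1–2. The next theorem limits how far (22) can be improved. It concerns one step and does not cover methods with memory or with several evaluation points.

**Theorem 4.** Let $\Psi$ be a one-point method with $p$ derivatives. In each case below, there are a constant $c>0$ and a coercive convex polynomial $f$ in two variables with the stated property.

(a) If $p=2$, then $f$ has orders $4$ and $8$, and $\liminf_{\tau\to0}\pi_f(\tau,c\tau)<1$.

(b) If $p=3$ and $N$ is any positive integer, then $f$ has orders $6N$ and $6N+6$, so that $\alpha^*=1/(N+1)$, and $\liminf_{\tau\to0}\pi_f(\tau,c\tau^{1+6\alpha^*})<1$.

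(c) If $p=3$, then $f$ is a quartic, and $f(x_+)-f^*>c(f(x)-f^*)$ at points $x\ne x^*$ arbitrarily close to $x^*$.

**Proof.** All three parts use the same pairing argument. We choose a box $Z$ of parameters, each of which specifies a function $f$ and, for each small $\tau$, a point $x\in\mathcal L(\tau)$. Let $E_\tau\subset Z$ be the set on which the new gap exceeds the stated threshold. If no function in the family has the required property, then $\operatorname{vol}E_\tau\to0$, by Fubini's theorem and dominated convergence.

Let $Z_0$ be the concentric box of half the size. We construct injective smooth maps $\sigma_\tau:Z_0\to Z$ whose Jacobian determinants are bounded away from zero. Paired instances give the same input to $\Psi$, but no point meets the threshold for both. Then $Z_0\subset E_\tau\cup\sigma_\tau^{-1}(E_\tau)$, which contradicts $\operatorname{vol}E_\tau\to0$. Primes denote the paired instance, and $\delta>0$ is a small constant independent of $\tau$.

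We also need a convexity criterion. Let $\psi(z)=\psi_1(z_1)+\psi_2(z_2)$, where each $\psi_i$ is a positive combination of positive even powers. Let $\mu=z_1^iz_2^j$, with $i,j\ge2$ even, and suppose that $\mu\le\psi$. Multiply the Hessian of $\psi+a\mu$, where $a>0$, on both sides by $\operatorname{diag}(z_1,z_2)$. Off the axes, the result has positive diagonal, and its determinant is at least

$$4(\psi_1+a\mu)(\psi_2+a\mu)-(aij\mu)^2\ge a\mu^2(4-ai^2j^2).$$

Thus, if $a<4/(ij)^2$, the function $\psi+a\mu$ is convex and has positive definite Hessian off the axes. By averaging, small nonnegative multiples of several such monomials can be added together.

*(a)* Put $\Lambda=\operatorname{diag}(\frac14,\frac18)$ and $S_\kappa=I+\kappa e_1e_2^T$. Consider

$$f(x)=f^*+P_a(S_\kappa(x-x^*)),\qquad P_a(z)=a_1z_1^4+a_2z_1^2z_2^4+a_3z_2^8,$$

at the point $x=x^*+S_{-\kappa}\tau^\Lambda y$. The box $Z$ is given by $a_1,a_3\in[1,2]$, $a_2\in[\frac1{64},\frac1{32}]$, $y\in[\frac14,\frac12]^2$ and $(\kappa,x^*,f^*)\in[0,1]^4$.

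Write $(g,H)=\Gamma(a,y)=(\nabla P_a(y),\nabla^2P_a(y))\in\mathbb R^5$. Differentiating $\nabla P_a(y)^T\Lambda y=P_a(y)$ gives

$$y=\Lambda^{-1}H^{-1}(I-\Lambda)g. \tag{23}$$

Once $y$ is known, $H_{12}$ determines $a_2$, and the diagonal of $H$ determines $a_1$ and $a_3$. So $\Gamma$ has a smooth left inverse and is a diffeomorphism on a neighborhood of the box. Define

$$(a',y')=\Gamma^{-1}(S_{-\delta}^Tg,\;S_{-\delta}^THS_{-\delta}),\qquad \kappa'=\kappa+\delta\tau^{1/8}.$$

Since $\tau^{-\Lambda}S_{\kappa'}=S_\delta\tau^{-\Lambda}S_\kappa$, the two instances have the same gradient and Hessian. Shift $x^*$ and $f^*$ so that $x$ and $f(x)$ also agree. These shifts are $o(1)$ and depend only on $(a,y,\kappa)$ and $\tau$. Hence $\sigma_\tau$ is injective and maps $Z_0$ into $Z$. Its Jacobian determinant is that of the fixed diffeomorphism $(a,y)\mapsto(a',y')$.

Now use (23) and the identity $S_\delta^T(I-\Lambda)S_{-\delta}^T=I-\Lambda-\frac\delta8e_2e_1^T$. They give

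$$y_2'=y_2-\delta(H^{-1})_{22}\,g_1.$$

The factor $(H^{-1})_{22}\,g_1$ has a positive minimum on the box. So the second coordinates of the two minimizers differ by at least a constant times $\tau^{1/8}$. Since $P_a(z)\ge z_2^8$, no point has gap at most $c\tau$ for both functions when $c$ is small.

*(b)* Put $m_1=6N$, $m_2=6N+6$, $\Lambda=\operatorname{diag}(1/m_1,1/m_2)$ and $\gamma=1/(N(N+1))$. Let $\mathcal B$ consist of the ten exponents

$$\beta=2\big((3-i)N+j,\;i(N+1)-j\big),\qquad 0\le j\le i\le3.$$

They have degree $6N+2i\le m_2$ and weight $w(\beta)=1+j\gamma/3\in[1,1+\gamma]$. Consider

$$f(x^*+z)=\psi(z)+\sum_{\beta\in\mathcal B}a_\beta z^\beta,\qquad \psi(z)=z_1^{m_1}+z_1^{m_2}+z_2^{m_2}.$$

We have $z^\beta\le\psi(z)$, by the weight bound on $[-1,1]^2$ and by the degree bound outside it. So $f$ is convex for $a\in[0,a_0]^{10}$, where $a_0>0$ is small. Take $x^*\in[0,1]^2$ and $x=x^*+\tau^\Lambda y$, with $y\in[\frac14,\frac12]^2$.

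Let $G(y)$ be the $10\times10$ matrix whose columns list the derivatives of orders $0$ through $3$ of the monomials $y^\beta$. We claim that it is invertible. The operator $(y_1\partial_1)^k(y_2\partial_2)^l$ multiplies $y^\beta$ by $\beta_1^k\beta_2^l$. It is therefore enough to show that no nonzero polynomial of degree at most three vanishes on $\mathcal B$. The set $\mathcal B$ has four, three, two and one points on four parallel lines. Factoring out the first three lines in turn leaves a constant, which must vanish. This proves the claim.

Let $D=\operatorname{diag}(\tau^{w(\beta)-1})$, and let $h_\tau(y)$ list the same derivatives of $\tau^{-1}\psi(\tau^\Lambda y)$. Put $y'=y+\delta\tau^\gamma e_1$, shift $x^*$ to keep $x$ fixed, and define $a'$ by

$$G(y')Da'+h_\tau(y')=G(y)Da+h_\tau(y).$$

The inputs to $\Psi$ then agree. The maps $G$ and $h_\tau$ are Lipschitz on the box, uniformly for $\tau\le1$. Also $\|D\|\le1$ and $\|D^{-1}\|\le\tau^{-\gamma}$. Hence $\|a'-a\|\le C\delta$, and $\sigma_\tau$ maps $Z_0$ into $Z$. It is injective, with Jacobian determinant $\det G(y)/\det G(y')\to1$.

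The first coordinates of the two minimizers differ by $\delta\tau^{\gamma+1/m_1}$. Since $f(x^*+z)\ge z_1^{m_1}$, every point has gap at least $(\delta/2)^{m_1}\tau^{1+m_1\gamma}$ for one of the two functions. As $m_1\gamma=6\alpha^*$, any $c<(\delta/2)^{m_1}$ works.

*(c)* Take $f(x^*+z)=z_1^4+(z_2-\kappa z_1)^4$, with $(\kappa,x^*)\in[0,1]^3$, at the point $x=x^*+\tau^{1/4}(1,\kappa)$. Here $f(x)=\tau$, and the second term of $f$ vanishes at $x$ together with its first three derivatives. Replace $\kappa$ by $\kappa+\delta$ and $x_2^*$ by $x_2^*-\delta\tau^{1/4}$. This translation of the parameters preserves the input to $\Psi$. A gap of at most $c\tau$ implies $|z_2|\le2(c\tau)^{1/4}$. This cannot hold for both instances if $c<(\delta/4)^4$. $\square$

## 5. Results

For smooth convex functions, no degeneracy of finite order prevents superlinear convergence of a closed-form third-order method. The Cholesky–Halley iteration needs neither the rank of the Hessian nor the orders of the minimizer, and it recovers those orders as it converges. It is superlinear from all but a vanishing fraction of the points of a shrinking sublevel set, and a randomized start makes this behavior global with probability one. For memoryless one-point methods, three is the smallest number of derivatives that gives the one-step guarantee (22).

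The results are asymptotic and assume exact arithmetic. We have not bounded the size of the region in which the fast phase begins, and we report no numerical experiments. Minimizers that are flat to infinite order are not covered. The effect of rounding errors and the best exponent for each individual set of orders remain open.
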